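# The Round Complexity of Locally Private Trajectory Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how a server can privately recover a route from users who all follow it, each at their own pace. Ghazi, Kamal, Kumar, Manurangsi and Zhang solved this problem for a trusted curator, assuming that the users are synchronized. With that assumption, one round of local differential privacy also suffices. We determine how much interaction is needed without it. For $n$ users with $m$ points each and approximation factor $\alpha$, the optimal number of rounds is $\Theta(1+\log m/\log(\alpha\log n))$ whenever $\alpha\ge\log^3 m$ and $n\ge m^6$. In particular, a constant-round protocol needs either polynomially large $\alpha$ or $\exp(m^{\Omega(1)})$ users. The lower bound holds in the plane, and it also holds when the server receives noisy sums over fresh cohorts of users.

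**Keywords:** trajectories, Fréchet distance, local differential privacy, interaction

## 1 Introduction

Suppose many people travel the same route and record it on their devices. Without privacy, recovering the route is trivial, since any one recording is a good answer. With differential privacy (DP) [9], many recordings must be combined, and so one must work out which parts of them correspond.

Ghazi et al. [11] initiated the study of this problem. Their algorithm averages the $j$th points of all users inside a moving circle. Its analysis assumes *cross-user synchronization*: every user's $j$th point precedes every user's $(j+1)$st point along the route. They identify this as the assumption that is hardest to justify.

Location data is also a natural use case for the *local* model [15], in which no server sees raw inputs. Rounds of interaction are expensive in that model. For points in Euclidean space, even $k$-means clustering needs only one round [4]. We ask whether the same is true of trajectories.

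### 1.1 Our Contributions

Each of $n$ users holds $m$ points in the plane, forming a trajectory within Fréchet distance $r$ of an unknown curve. The goal is to output a curve within distance $\alpha r$ of it. Table 1 summarizes our results.

| Setting | Rounds | Factor $\alpha$ | Users $n$ |
|---|---|---|---|
| Synchronized (Section 3.1) | $1$ | $3$ | $\tilde O(m)$ |
| Unsynchronized (Theorem 8) | $t$ | $\tilde O(m^{1/t})$ | $\tilde O(m^5)$ |
| Unsynchronized (Theorem 9) | $2t-1$ | $O(t)$ | $\exp(\tilde O(m^{1/t}))$ |
| **Lower bound** (Theorem 10) | $t$ | any | $\ge\exp(\Omega(m^{1/(9t)}/\alpha))/O(m^2)$ |

**Table 1.** Bounds for constant $\epsilon$. The notation $\tilde O$ hides logarithms of $m$ and of the size of the map in units of $r$.

The bounds determine the number of rounds up to a constant factor (Corollary 7). For example, with polynomially many users:

- the best factor achievable in a constant number $t$ of rounds is $m^{\Theta(1/t)}$;
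- a polylogarithmic factor takes $\Theta(\log m/\log\log m)$ rounds.

The main result is the lower bound. It allows users to speak in every round, allows unlimited communication and computation, and tolerates $\epsilon$ as large as $m^{\Omega(1/t)}$. It extends to the Fréchet median objective, whose private approximation was left open in [11] (Corollary 15). It also applies to trajectory synthesis, since a single synthetic trajectory near a real one would solve our problem.

The hard curves are chains of oscillations that alternate between the two coordinates. A user sees the position of each oscillation only modulo its period. Small changes of pace accumulate along the chain and scramble the positions of the slower oscillations. A user can undo this scrambling, but only after being told the population's values at the next faster scale. Each round therefore uncovers just one more scale.

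### 1.2 Related Work

Locally private trajectory collection has a substantial applied literature, including [5, 8, 19]. We are not aware of earlier bounds on the rounds needed for a Fréchet guarantee. Combining the curve hashing of Driemel and Silvestri [7] with a private histogram [1] gives one round and $\alpha=O(m)$. A trusted curator can reach $\alpha=O(1)$ with $\tilde O(m)$ users through the exponential mechanism [16].

Kasiviswanathan et al. [15] separated one round from two using masked parities. Dagan and Feldman [6] proved exponential one-round lower bounds for learning linear models. Joseph, Mao and Roth [14] separated consecutive numbers of rounds using pointer chasing. Our hierarchy arises in an existing geometric estimation problem whose input contains no pointers.

We borrow several ideas. The Fourier step of the lower bound follows the pattern of statistical query bounds [3, 15] and of Gaussian smoothing modulo a lattice [17]. Building long strings from frequent shorter ones appears in private substring mining [2], and Indyk [13] splits curves into blocks for nearest neighbor search. Our hash function uses the exponential shifts of Miller, Peng and Xu [18]. Our coordinate tests are in the spirit of [12].

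### 1.3 Organization

Section 2 gives definitions. Section 3 describes the protocols and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(X)\in S]\le e^\epsilon\Pr[M(X')\in S]+\delta$ for all events $S$ and all datasets $X,X'$ that differ in one user's input. In the protocols below, privacy must hold for every fixing of the server's coins. Replies come from countable sets.

**Definition 1 (Local Model).** In each round, the server sends messages that depend on the history, and the users reply simultaneously. Users have private, independent randomness. The protocol is *$\epsilon$-LDP* if its full transcript is $(\epsilon,0)$-DP.

**Definition 2 (Noisy-Sum Model).** In each round, the server picks a cohort of users who have not yet participated, maps $f_i$ into an abelian group, and a noise distribution. It learns $Z+\sum_i f_i(\mathbf p^i)$, where $Z$ is fresh noise and $\mathbf p^i$ is the input of user $i$. Each map $\mathbf p\mapsto f_i(\mathbf p)+Z$ must be $(\epsilon,\delta)$-DP.

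The second model describes secure aggregation with data-independent noise. Our protocols use one standard primitive.

**Lemma 3 (Histograms; see [1]).** *Let $\epsilon\le1$. Suppose each user in a cohort draws an item from their own distribution on a finite set $W$. With $O(\log(|W|/\beta)/(\epsilon\eta)^2)$ users, one $\epsilon$-LDP round estimates the average probability of every item to within $\eta$, with probability $1-\beta$.*

*Proof.* Send user $i$ a random vector $s_i\in\{\pm1\}^W$. The user returns the entry at their item through randomized response. The reply times $s_i(w)\cdot\frac{e^\epsilon+1}{e^\epsilon-1}$ is an unbiased estimate of that user's probability of $w$, and has magnitude $O(1/\epsilon)$. Apply Hoeffding's inequality and a union bound. □

The same lemma estimates the probabilities of $Q$ predicates to within $\eta$. Each user picks a random predicate and reports its index if it holds, or a dummy item otherwise. We then use accuracy $\eta/Q$.

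### 2.2 Trajectories and Curves

A *trajectory* is a finite sequence of points, identified with the polygonal curve through them. The *Fréchet distance* is $F(C,C')=\inf_\phi\sup_s\|C(s)-C'(\phi(s))\|$, where $\phi$ ranges over increasing homeomorphisms between the parameter intervals. The *discrete* Fréchet distance $F_d$ uses monotone couplings of the vertices instead. Both satisfy the triangle inequality. A *piece* of a trajectory is a contiguous subsequence.

**Observation 4.**

1. *$F\le F_d$. If all edges of both trajectories have length at most $r$, then $F_d\le F+r$ [10].*
2. *Every piece of $\mathbf p$ is within $F_d$-distance $F_d(\mathbf p,\mathbf p')$ of some piece of $\mathbf p'$.*
3. *For concatenations, $F_d(w_1\cdots w_b,\;y_1\cdots y_b)\le\max_j F_d(w_j,y_j)$.*

Parts 2 and 3 follow by restricting and concatenating couplings.

### 2.3 Private Trajectory Aggregation

The inputs $\mathbf p^1,\dots,\mathbf p^n$ each have $m\ge2$ points in $[-R,R]^2$. A radius $r\le R$ is public, and we write $L=\ln(mR/r)$.

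**Assumption 5.** Consecutive points of each input are at distance at most $r$, and there is a curve $C$ with $F(\mathbf p^i,C)\le r$ for all $i$.

A protocol is *$\alpha$-accurate* if, for all such inputs and $C$, its output is within Fréchet distance $\alpha r$ of $C$ with probability at least $2/3$. Privacy must hold for all inputs.

We call the inputs *synchronized* if also $\|p^i_j-p^{i'}_j\|\le r$ for all $i,i',j$. The assumptions of [11] imply both Assumption 5 and synchronization, with $r=r_{\rm up}$.

## 3 Algorithms

### 3.1 Baseline: Synchronized Users

Split the users into $m$ groups. Group $j$ reports the cell containing its $j$th point in a grid of side $r$, using Lemma 3 with $\eta=1/10$ and $\beta=1/(3m)$. At most four cells are occupied, so the cell with the largest estimate is occupied. Its center is within $2r$ of $p^1_j$. The sequence of centers is therefore $3$-accurate. This takes one round and $O(mL/\epsilon^2)$ users.

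### 3.2 Polynomially Many Users

For the rest of Sections 3 and 4, rescale so that $r=1/3$. Fix $1\le t\le\lceil\log_2m\rceil$, and put $b=\lceil m^{1/t}\rceil$.

Without synchronization, an index $j$ does not identify a place on the route. We identify pieces by their shapes instead. The server builds dictionaries $D_0,D_1,\dots$ of trajectories, which we call *words*. The dictionary $D_0$ is an $r$-net of the square, with $O((R/r)^2)$ one-point words. The *candidates* $W_\ell$ are all concatenations of between $1$ and $b$ words of $D_{\ell-1}$.

The task at each level is to shrink $W_\ell$ to a small dictionary. The first protocol does this by making nearby pieces choose the same candidate.

**Fig. 1.** Algorithm HashedDictionary.

Let $K=\lceil3\ln(100tm)\rceil$. For $\ell=1,\dots,t$:

1. Publish independent $\mathrm{Exp}(1)$ variables $E_{\kappa,w}$ for $\kappa\in[K]$ and $w\in W_\ell$. Define $\mathrm{hash}_\kappa(y)=\arg\min_{w\in W_\ell}\,(F_d(w,y)-2E_{\kappa,w})$.
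2. Each user in a fresh cohort picks a uniform $\kappa$ and a uniform piece $y$ of their input. If $\ell=t$, then $y$ is the whole input.
3. Estimate the histogram of $\mathrm{hash}_\kappa(y)$ to within $\eta=1/(4m^2K)$.
4. Let $D_\ell$ consist of the words with estimate at least $2\eta$.

Return any word of $D_t$.

### 3.3 Constant Approximation

The second protocol loses less per level and uses more users. The *profile* of a trajectory $y$ is the vector $g_y=(F_d(w,y))_{w\in W_\ell}$. Note that $\|g_y-g_{y'}\|_\infty\le F_d(y,y')$. A *test* is a pair $(w,z)$ with $w\in W_\ell$ and an integer $0\le z\le3R$. The trajectory $y$ *passes* it if $|g_y(w)-z|\le2$.

**Fig. 2.** Algorithm ProfileDictionary.

Let $J=\lceil\log_{4/3}m^2\rceil$. For $\ell=1,\dots,t-1$:

1. Take a fresh cohort. For each set $S$ of at most $J+1$ tests, let $\mu(S)$ be the probability that a uniform piece of a uniform cohort member passes all of $S$. Obtain estimates $\hat\mu(S)$ to within $1/(10m^2)$.
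2. For $|S|\le J$, define $\hat g_S(w)=\arg\max_z\hat\mu(S\cup\{(w,z)\})$.
3. In a second fresh cohort, estimate to within $1/3$ the fraction of users who have a piece $y$ with $\|g_y-\hat g_S\|_\infty\le6$. Keep $\hat g_S$ if the estimate exceeds $1/2$.
4. Choose a maximal family of kept vectors with pairwise $\ell_\infty$-distances above $14$. For each chosen vector, put a word minimizing it into $D_\ell$.

Finally, in a fresh cohort, estimate to within $1/3$ the fraction of users with $F_d(w,\mathbf p^i)\le38t$, for each $w\in W_t$. Return a word whose estimate exceeds $1/2$.

All estimates in both protocols use Lemma 3 with $\beta=1/(100t)$.

**Lemma 6.** *Both protocols are $\epsilon$-LDP. They use $t$ and $2t-1$ rounds, respectively.*

*Proof.* Each user takes part in at most one call of Lemma 3, and each call is one round. □

## 4 Utility Analysis

### 4.1 The Optimal Number of Rounds

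We first state the combined consequence of Theorems 8, 9 and 10.

**Corollary 7.** *Let $m$ be sufficiently large, $\epsilon=1$, $n\ge m^6$, $\alpha\ge\log^3m$ and $9\alpha\le R/r\le m^2$. The minimum number of rounds of an $\alpha$-accurate $\epsilon$-LDP protocol is*
$$\Theta\left(1+\frac{\log m}{\log(\alpha\log n)}\right).$$

*Proof.* Theorem 10 gives $m^{1/(9t)}=O(\alpha\ln n)$, which is the lower bound.

For the upper bound, let $U=\max(\alpha,\ln n)$ and $t=\lceil4\log m/\log U\rceil$, so that $m^{1/t}\le U^{1/4}$. If $U=\alpha$, Theorem 8 gives the factor $O(\alpha^{1/4}\log^2m)\le\alpha$ with at most $m^6$ users. Otherwise, Theorem 9 gives the factor $O(\log m)\le\alpha$ with $\exp(O(U^{1/4}\log^2m))\le n$ users. □

### 4.2 Dictionary Guarantees

Let $\mathbf c=\mathbf p^1$. By Observation 4(1), every input is within $F_d$-distance $3r=1$ of $\mathbf c$. Cut $\mathbf c$ into consecutive *level-$\ell$ blocks* of $b^\ell$ points, the last possibly shorter. The only level-$t$ block is $\mathbf c$ itself.

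Say that $D_\ell$ has *radius* $\rho$ if it contains a word within $F_d$-distance $\rho$ of every level-$\ell$ block. Then $D_0$ has radius $1$. Observation 4 gives two facts:

- If $D_{\ell-1}$ has radius $\rho$, every level-$\ell$ block is within $\rho$ of a candidate in $W_\ell$.
- For every block, each user has a piece within distance $1$ of it. A user has at most $m^2$ pieces.

**Theorem 8.** *For $\epsilon\le1$, HashedDictionary is $O(t\,m^{1/t}L)$-accurate with $O(m^5L^3/\epsilon^2)$ users.*

*Proof.* If the estimates are accurate, every word of $D_\ell$ has true probability at least $\eta$, so $|D_\ell|\le4m^2K$. Hence $\ln|W_\ell|=O(bL)$ at every level. Lemma 3 then requires $O(t\,bL\,m^4K^2/\epsilon^2)$ users in total, and $tb=O(m)$.

Fix a level-$\ell$ block $B$, an index $\kappa$ and a candidate $w$. Condition on the shifts of the other candidates. Up to a null event, $\mathrm{hash}_\kappa(B)=w$ exactly when $E_{\kappa,w}$ exceeds some threshold $\theta$. It wins by a margin greater than $2$ exactly when $E_{\kappa,w}>\theta+1$. For every real $\theta$,
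$$\Pr[E_{\kappa,w}>\theta+1]\ge e^{-1}\Pr[E_{\kappa,w}>\theta].$$
Summing over $w$, the margin exceeds $2$ with probability at least $1/e$. In that case every $y$ with $F_d(y,B)\le1$ has the same hash as $B$.

There are at most $tm$ blocks at levels $1,\dots,t$. So with probability at least $0.97$, every block has such an index $\kappa$, all estimates are accurate, and all shifts at level $\ell$ are at most $\ln(100tK|W_\ell|)=O(bL)$.

On this event, $\mathrm{hash}_\kappa(B)$ is reported with probability at least $1/(m^2K)=4\eta$, and so it enters $D_\ell$. Moreover, for every $y$ and $\kappa$,
$$F_d(\mathrm{hash}_\kappa(y),y)\le\min_{w\in W_\ell}F_d(w,y)+O(bL).\tag{1}$$
By induction, $D_\ell$ has radius $1+O(\ell bL)$, and $D_t$ is nonempty. Every word of $D_t$ has positive probability, so it is a hash of some $\mathbf p^i$. By (1), it is within $O(tbL)$ of $\mathbf p^i$, and hence of $C$. □

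For $t=\lceil\log_2m\rceil$ we have $b=2$, and the protocol runs in time polynomial in $m$, $R/r$ and $1/\epsilon$.

**Theorem 9.** *For $\epsilon\le1$, ProfileDictionary is $115t$-accurate with $\exp(O(m^{1/t}L^2))/\epsilon^2$ users.*

*Proof.* All estimates are accurate with probability at least $0.98$; assume that they are. We show that $|D_\ell|\le m^2$ and that the radius grows by at most $38$ per level.

Fix a level-$\ell$ block $B$ and let $z_w=\lfloor g_B(w)\rfloor$. A piece within distance $1$ of $B$ passes every test $(w,z_w)$. Thus $\mu(S)\ge1/m^2$ for every set $S$ of such tests.

Starting from $S=\emptyset$, add such a test whenever it multiplies $\mu(S)$ by less than $3/4$. This stops with $|S|\le J$. At that point $\mu(S\cup\{(w,z_w)\})\ge\frac34\mu(S)$ for all $w$, and therefore
$$\mu(S\cup\{(w,\hat g_S(w))\})\ge\tfrac34\mu(S)-\tfrac1{5m^2}>\tfrac12\mu(S).$$
So some piece passes both $(w,z_w)$ and $(w,\hat g_S(w))$, which gives $|\hat g_S(w)-z_w|\le4$. Hence $\|\hat g_S-g_B\|_\infty\le5$. Every user satisfies the predicate of Step 3 for this $S$, so $\hat g_S$ is kept.

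By maximality, a chosen vector is within $19$ of $g_B$. Its minimizer $w$ satisfies $F_d(w,B)\le\min g_B+38$. This proves the radius bound.

Every kept vector is within $6$ of the profile of some user's piece, and so within $7$ of the profile of a piece of $\mathbf c$. Two chosen vectors cannot share this piece. Hence $|D_\ell|\le m^2$.

Thus $D_{t-1}$ has radius $1+38(t-1)$, and some word of $W_t$ is within $38t$ of all users. The returned word is within $38t$ of at least one user, and so within $38t+r\le115tr$ of $C$. Each round uses $\exp(O(bLJ))$ predicates, which gives the number of users. □

## 5 Lower Bound

**Theorem 10.** *There is an absolute constant $c>0$ such that the following holds for all $t\ge1$, $\alpha\ge1$, $\epsilon\ge0$ and $R\ge9\alpha r$. Suppose a $t$-round protocol is $\alpha$-accurate, and is either $\epsilon$-LDP or an $(\epsilon,\delta)$ noisy-sum protocol with $\delta\le1/(20n)$. Then*
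$$\ln n\ \ge\ c\,\frac{m^{1/(9t)}}{\alpha}-2\epsilon-2\ln m.$$

We encode real labels on a tree of height $t$ as a plane curve. Slightly perturbing all labels at once moves the curve very little (Lemma 12). Changing the root label by half a period moves it far (Lemma 13). A round of queries reveals only one more level of labels (Lemma 14), so $t$ rounds do not reach the root.

### 5.1 The Hard Curves

Rescale so that $r=7$, and set
$$A=\lceil57\alpha\rceil,\qquad q=\lfloor m^{1/(9t)}\rfloor,\qquad h=q/A,\qquad k=q^4,\qquad T=16k^t.$$
Then $A\le R$ and $h\ge m^{1/(9t)}/(116\alpha)$. Take $c=10^{-6}$. If $h<2200$, the claimed bound is negative, so assume $h\ge2200$.

**The tree.** Let $V$ be the complete $k$-ary tree with leaves at level $0$ and root at level $t$. A node $v$ at level $\ell$ has *period* $\lambda_v=q^\ell$. We have
$$|V|\le\sum_v\lambda_v\le2k^t=T/8.\tag{2}$$
For $x\in\mathbb R^V$, let $S_v(x)$ be the sum of the labels in the subtree of $v$, including $x_v$.

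**The packets.** Define sequences of levels as follows. The sequence $G_0$ is empty, and
$$G_\ell=(\ell-1),\,G_{\ell-1},\,(\ell-1),\,G_{\ell-1},\,\dots,\,G_{\ell-1},\,(\ell-1),$$
with $k$ copies of $G_{\ell-1}$. Index the entries of the sequence $t,G_t,t$ by $0,\dots,N$, and call them *packets*. A packet $j$ of level $\ell$ has period $\tau_j=q^\ell$.

A node $v$ at level $\ell$ corresponds to one copy of $G_\ell$, flanked by two level-$\ell$ packets $i_v<j_v$. The root is flanked by $0$ and $N$. For a leaf, $j_v=i_v+1$. For any other node, the children's intervals run end to end from $i_v+1$ to $j_v-1$.

Every adjacent pair of packets is of the form $(i_v,i_v+1)$ or $(j_v-1,j_v)$. Hence $N\le2|V|$, and
$$\sum_{j<N}\max(\tau_j,\tau_{j+1})\le2\sum_v\lambda_v\le T/4.\tag{3}$$

**The curve.** The *phase* of packet $j$ is $\theta_j(x)=\sum_{v:\,j_v\le j}x_v$. Let $\omega(s)=1-4\,\mathrm{dist}(s,\mathbb Z)$ be the triangle wave. Let $a_j$ be the trapezoid that vanishes outside $[4jT,(4j+7)T]$, equals $1$ on the *plateau* $[(4j+1)T,(4j+6)T]$, and is linear in between. For $s\in[T,(4N+8)T]$, define
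$$C_x(s)=A\left(\sum_{j\text{ even}}a_j(s)\,\omega\Big(\frac{s-\theta_j(x)}{\tau_j}\Big),\ \ \sum_{j\text{ odd}}a_j(s)\,\omega\Big(\frac{s-\theta_j(x)}{\tau_j}\Big)\right).$$

Packets in the same coordinate have supports at distance at least $T$, so $C_x$ lies in $[-A,A]^2$. Consecutive plateaus overlap in an interval of length $T$.

The curve has speed at most $8A$. Let $\mathbf p(x)$ be its samples at time steps of $1/(8A)$. This trajectory has edges of length at most $1$, and $F(\mathbf p(x),C_x)\le1$. Its number of points is
$$8A(4N+7)T+1\le2200Ak^{2t}\le q^{8t+1}\le m.$$
We pad it to $m$ points by repeating the last one.

**Observation 11.** *The curve $C_x$ depends only on the residues $S_v(x)\bmod\lambda_v$, for $v\in V$.*

*Proof.* We recover $\theta_j\bmod\tau_j$ by induction, starting from $\theta_0=0$. If $j=j_v$, then $\theta_j=\theta_{i_v}+S_v(x)$, and both packets have period $\lambda_v$. Otherwise $j=i_v+1$ for a non-leaf $v$. Then $\theta_j=\theta_{j-1}$, and $\tau_j$ divides $\tau_{j-1}$. □

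### 5.2 Distance Guarantees

Perturbations of the labels may add up to many periods. The next lemma shows that a change of pace absorbs them.

**Lemma 12.** *If $|\xi_v|\le\lambda_v/A$ for all $v$, then $F(C_x,C_{x+\xi})\le6$.*

*Proof.* Let $H_j=\theta_j(\xi)$. Then $H_0=0$ and $|H_j-H_{j-1}|\le\tau_j/A$. By (2), $|H_j|\le T/(8A)$.

Define $u(s)=H_j$ on $[(4j+4)T,(4j+7)T]$, set $u=0$ at both ends of the time interval, and interpolate linearly elsewhere. All slopes have magnitude below $1$, so $s\mapsto s+u(s)$ is an increasing homeomorphism.

On the support of $a_j$, the value $u(s)$ lies between $H_{j-1}$ and $H_j$, where $H_{-1}=0$. So $|u(s)-H_j|\le\tau_j/A$ there. The contributions of packet $j$ to $C_x(s)$ and to $C_{x+\xi}(s+u(s))$ therefore differ by at most
$$A\,|a_j(s+u(s))-a_j(s)|+A\,a_j(s)\,\frac{4|u(s)-H_j|}{\tau_j}\le\frac18+4.$$
Since $|u|<T$, at most one packet per coordinate contributes at these two times. The distance is at most $\sqrt2\cdot33/8<6$. □

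At every moment some packet oscillates at full amplitude, until the last one fades. This prevents an alignment from slipping by a period.

**Lemma 13.** *Let $x'$ be obtained from $x$ by adding $q^t/2$ to the root label, modulo $q^t$. Then $F(C_x,C_{x'})\ge A/4$.*

*Proof.* Suppose some increasing homeomorphism $\phi$ has $\|C_x(s)-C_{x'}(\phi(s))\|\le A/4$ for all $s$. Put $u(s)=\phi(s)-s$ and $d_j=\theta_j(x')-\theta_j(x)$. Then $d_j=0$ for $j<N$, and $d_N\equiv\tau_N/2\pmod{\tau_N}$.

A *turning time* of packet $j$ is a time in its plateau at which its wave in $C_x$ equals $\pm1$. Turning times are spaced $\tau_j/2$ apart.

*Step 1: following one packet.* Suppose $|u|\le T/4$ at the first turning time of packet $j$. We claim that there is $H_j\in d_j+\tau_j\mathbb Z$ with
$$|u(e)-H_j|\le\tau_j/16\quad\text{at every turning time }e\text{ of packet }j.\tag{4}$$

Write $\tau=\tau_j$, and consider only the coordinate carrying packet $j$. We treat peaks; troughs are symmetric.

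At the first turning time $e$, the time $\phi(e)$ lies in the support of $a_j$, and $C_{x'}$ has value at least $3A/4$ there. So its wave is at least $3/4$, and $\phi(e)$ is within $\tau/16$ of a peak of that wave. This defines $H=H_j$, with $|H|\le T/4+\tau/16$.

Now suppose (4) holds at a peak $e$, and let $e'=e+\tau/2$ be the next turning time. The times $e+H+\tau/2$ and $e+H+\tau$ come after $\phi(e)$ and lie within $T/2$ of the plateau. So $C_{x'}$ is at most $-A/2$ at the first and at least $A/2$ at the second.

If $\phi(e')\ge e+H+\tau$, then $C_x$ would rise from at most $-A/4$ to at least $A/4$ within $[e,e']$. This is impossible, because $C_x$ decreases there. Hence $\phi(e')\in[e+H-\tau/16,\ e+H+\tau)$. The value of $C_{x'}$ at $\phi(e')$ is at most $-3A/4$, so $\phi(e')$ is within $\tau/16$ of a trough. That trough can only be $e'+H$. This proves (4).

Since $\phi$ is increasing, (4) also gives
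$$|u(s)-H_j|\le9\tau_j/16\quad\text{for }s\text{ between two turning times of packet }j.\tag{5}$$

*Step 2: passing to the next packet.* The first turning time of packet $0$ is $T$, and $u(T)=0$. So Step 1 applies, with $H_0=0$. We show by induction that it applies to every packet, and that
$$|H_{j+1}-H_j|\le\tfrac1{16}\max(\tau_j,\tau_{j+1})+\tfrac9{16}\min(\tau_j,\tau_{j+1}).\tag{6}$$

The first turning time $e$ of packet $j+1$ lies between two turning times of packet $j$. By (5), the earlier cases of (6), and (3), we get $|u(e)|\le|H_j|+\tau_j\le T/4$. So Step 1 applies to packet $j+1$.

Next, take whichever of the two packets has the larger period, breaking ties arbitrarily. Pick one of its turning times in the middle half of the overlap of the two plateaus. Applying (4) to this packet and (5) to the other gives (6).

*Step 3: climbing the tree.* We show that $H_{i_v}=H_{j_v}$ for every non-root node $v$. Both numbers are multiples of $\lambda_v$. For a leaf, (6) bounds their difference by $5/8<1$, so they are equal.

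Let $v$ be a non-leaf whose children satisfy the claim. Then $H_{i_v+1}=H_{j_v-1}$, and two uses of (6) give
$$|H_{j_v}-H_{i_v}|\le2\left(\frac{\lambda_v}{16}+\frac{9\lambda_v}{16q}\right)<\frac{\lambda_v}2.$$
For a non-root node this forces equality. For the root it gives $|H_N|<\tau_N/2$, which contradicts $H_N\in\tau_N/2+\tau_N\mathbb Z$. □

### 5.3 One Level per Round

Choose the labels $x_v\in[0,\lambda_v)$ uniformly and independently. Given $x$, each user independently receives $\mathbf p(x+\xi)$, where the $\xi_v\sim\mathcal N(0,\sigma^2\lambda_v^2)$ are independent and $\sigma^2=1/(qA)$. Call this input distribution $\mu_x$.

Write $x_{<\ell}$ and $x_{\le\ell}$ for the labels at the indicated levels. Let $\nu_\ell=\mathbb E[\mu_x\mid x_{\le\ell}]$ be the input distribution averaged over all higher labels.

**Lemma 14.** *Fix $0\le\ell<t$, the labels $x_{<\ell}$, and a bounded measurable function $f$ of a trajectory. Over the remaining labels,*
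$$\mathbb E\,\big|\mathbb E_{\mu_x}f-\mathbb E_{\nu_\ell}f\big|\le e^{-4h}\|f\|_\infty.$$

*Proof.* By convexity, it suffices to prove the bound with the noise below level $\ell$ also fixed. Let $V'$ be the set of nodes of level at least $\ell$. For $v\in V'$, let $z_v$ and $\zeta_v$ be the sums of $x_u$ and of $\xi_u$, respectively, over the nodes $u\in V'$ in the subtree of $v$, taken modulo $\lambda_v$.

By Observation 11, $f(\mathbf p(x+\xi))=\tilde f(z+\zeta)$ for a function $\tilde f$ on the torus $\prod_{v\in V'}\mathbb R/\lambda_v\mathbb Z$, with $\|\tilde f\|_\infty\le\|f\|_\infty$. Exposing the labels from the bottom up shows that $z$ is uniform on this torus. At level $\ell$ we have $z_v=x_v$.

The characters of the torus are $\exp(2\pi i\sum_v\gamma_vz_v/\lambda_v)$ for $\gamma\in\mathbb Z^{V'}$. Averaging over $\zeta$ multiplies the coefficient of $\gamma$ by
$$\exp\Big(-2\pi^2\sigma^2\sum_{u\in V'}B_u^2\Big),\qquad\text{where }B_u=\lambda_u\sum_{v\text{ equal to or above }u}\frac{\gamma_v}{\lambda_v}.$$
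Averaging further over the labels above level $\ell$ keeps exactly those $\gamma$ that are supported on level $\ell$.

For any other $\gamma$, take a node $v$ of highest level with $\gamma_v\ne0$. Then $B_v=\gamma_v$, and the $k$ children of $v$ belong to $V'$. There are two cases.

- If $|\gamma_v|\ge q/2$, then $\sum_uB_u^2\ge q^2/4$.
- Otherwise each child $u$ has $|B_u|=|\gamma_u+\gamma_v/q|\ge1/q$. Then $\sum_uB_u^2\ge k/q^2=q^2$.

In both cases the multiplier is at most $\exp(-\pi^2\sigma^2q^2/2)\le e^{-4h}$. Parseval's identity gives the claimed bound in $L_2$, and hence in $L_1$. □

### 5.4 Proof of Theorem 10

Fix the server's coins; we average over them at the end. Let $\Pi$ be a possible history of the first $\ell$ rounds. For an input distribution $\mu$, let $\mathcal K(\Pi,\mu)$ be the conditional law of round $\ell+1$ given $\Pi$, when the inputs are i.i.d. from $\mu$. Let $n_\Pi$ be the size of the next cohort in the noisy-sum model, and put $\delta=0$ in the local model.

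We claim that, for fixed $\Pi$ and $x_{<\ell}$, and uniform remaining labels,
$$\mathbb E\;d_{\rm TV}\big(\mathcal K(\Pi,\mu_x),\mathcal K(\Pi,\nu_\ell)\big)\le n\,e^{2\epsilon-4h}+n_\Pi\,\delta.\tag{7}$$

**Case I: local model.** The probability of $\Pi$ is a product of one likelihood for each user. So the users remain independent given $\Pi$, and it suffices to treat one of them.

Let $\Lambda(\mathbf p)$ be the probability that this user, on input $\mathbf p$, gives the replies recorded in $\Pi$. Let $\Lambda_o(\mathbf p)$ be the probability of giving those replies followed by $o$. By privacy, each of these functions varies by a factor of at most $e^\epsilon$ over $\mathbf p$. The functions $f_o=\Lambda_o/\inf\Lambda$ therefore satisfy
$$1\le\sum_of_o(\mathbf p)\le e^\epsilon\quad\text{for all }\mathbf p,\qquad\sum_o\|f_o\|_\infty\le e^{2\epsilon}.$$

Under $\mu$, the next reply equals $o$ with probability proportional to $\mathbb E_\mu f_o$, and the normalizing constant is at least $1$. So the total variation distance between the two reply distributions is at most $\sum_o|\mathbb E_{\mu_x}f_o-\mathbb E_{\nu_\ell}f_o|$. By Lemma 14, its expectation is at most $e^{2\epsilon-4h}$. Summing over users gives (7).

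**Case II: noisy sums.** The cohort is fresh, so its inputs are independent of $\Pi$. Switch them from $\mu_x$ to $\nu_\ell$ one at a time. Adding the other users' independent contributions cannot increase total variation distance. So each switch costs at most the distance between the two laws of $f_i(\mathbf p)+Z$.

Let $Q_{\mathbf p}$ be the law of this sum on input $\mathbf p$. Fix any $\mathbf p_0$ and put $f_o(\mathbf p)=\min(Q_{\mathbf p}(o),e^\epsilon Q_{\mathbf p_0}(o))$. By privacy, this truncation removes mass at most $\delta$. Also $\sum_o\|f_o\|_\infty\le e^\epsilon$. By Lemma 14, each switch costs at most $e^{\epsilon-4h}+\delta$ in expectation. This gives (7).

**The ideal experiment.** In the real experiment, round $\ell+1$ is drawn from $\mathcal K(\Pi,\mu_x)$. In the ideal experiment, draw it from $\mathcal K(\Pi,\nu_\ell)$ instead.

The ideal history after $\ell$ rounds is generated from $x_{<\ell}$ alone. Given that history and $x_{<\ell}$, the other labels are therefore still uniform, and (7) applies. Couple the two experiments round by round, taking expectations in the ideal one. The joint laws of $x$ and the transcript then differ in total variation by at most
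$$tn\,e^{2\epsilon-4h}+n\delta.$$

The ideal transcript is independent of the root label, given the other labels. The map $x\mapsto x'$ of Lemma 13 is a measure-preserving involution that changes only the root label. Since $A/4>2\alpha r$, no output is within $\alpha r$ of both $C_x$ and $C_{x'}$. So the ideal output is within $\alpha r$ of $C_x$ with probability at most $1/2$.

**Conclusion.** Each noise variable has $|\xi_v|>\lambda_v/A$ with probability at most $2e^{-h/2}$. By Lemma 12 and a union bound, the real inputs satisfy Assumption 5 with $C=C_x$ and $r=7$, except with probability $2mn\,e^{-h/2}$. Accuracy now implies
$$\frac23-2mn\,e^{-h/2}\le\frac12+tn\,e^{2\epsilon-4h}+\frac1{20}.$$
Since $t\le m$, this gives $n\ge e^{h/2-2\epsilon}/(30m)$. The theorem follows from $m\ge30$ and $h\ge m^{1/(9t)}/(116\alpha)$. □

### 5.5 The Median Objective

Let $\mathrm{cost}(Q)=\frac1n\sum_iF(Q,\mathbf p^i)$, and let OPT be its minimum over $m$-point trajectories. Outputting the origin has cost at most $\sqrt2R$ and uses no data. With few rounds and too few users, the additive error cannot beat this by more than a constant factor.

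**Corollary 15.** *Suppose a $t$-round protocol, private as in Theorem 10, outputs a curve of cost at most $\alpha\cdot\mathrm{OPT}+R/100$ with probability $2/3$ on every input. Then $\ln n\ge c\,m^{1/(9t)}/(4\alpha)-2\epsilon-2\ln m$.*

*Proof.* Take $r=R/(100\alpha)$. Under Assumption 5, $\mathrm{OPT}\le2r$. So the output is within $3\alpha r$ of some user, and within $4\alpha r$ of $C$. Apply Theorem 10 with $4\alpha$ in place of $\alpha$. □

## 6 Conclusions

For synchronized users, locally private aggregation takes one round. For unsynchronized users, polylogarithmic accuracy with polynomially many users takes $\Theta(\log m/\log\log m)$ rounds.

Several questions remain. The constant in the exponent $\Theta(1/t)$ is not determined, and we have not optimized the number of users in Theorem 8. The lower bound does not cover general shuffle protocols, or noisy sums that reuse users across rounds. Finally, the hard curves revisit the same region many times. It would be useful to know which geometric conditions on real routes restore a constant number of rounds.
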